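# NP-Hardness of Choosing the Barrier Parameter within a Factor $n^{1/2-\delta}$ of the Best, for Primal Barrier Steps of at Most Exponential Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An iteration of the primal large-step logarithmic barrier method for linear programming selects a barrier parameter and searches along the projected Newton direction. Started at the analytic center, Tone's adaptive rule (1989) reduces the optimality gap by a factor $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ iterations, where $n$ is the number of variables. We ask how closely an efficient rule can approach the best sequence of parameters for the problem at hand. Steps may be very long, but we cap them at $2^n$ times the standard damped step.

For every fixed $\delta>0$, we prove that it is NP-hard to decide whether $n^\delta$ iterations can reduce the gap by a factor $2^{-n}$, or whether every choice of parameters and step lengths needs $\sqrt n/10$ iterations merely to halve it. Hence, unless P = NP, no polynomial-time rule obeying the cap stays within a factor $n^{1/2-\delta}$ of the best iteration count. At polynomial accuracy, Tone's rule attains the optimal exponent $1/2$. At accuracy $2^{-n}$, even the factor $n^{1-\delta}$ is NP-hard to achieve.

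Keywords: Linear programming, interior point algorithm, barrier parameter, large step, hardness of approximation

## 1. Introduction

Much of the work on interior point methods after Karmarkar [9] concerns one scalar. The search direction of a primal barrier or potential reduction method combines an affine scaling direction with a centering direction (see den Hertog and Roos [7]). The barrier parameter $\mu$ determines the mixture.

Rules for $\mu$ are of two kinds. Those of the first kind wait until the iterate is near the central trajectory and then reduce $\mu$ at a fixed rate (Roos and Vial [16], Gonzaga [6]). Those of the second kind compute $\mu$ from the current iterate. Tone [18], building on Ye [20], took $\mu$ proportional to the duality gap and obtained an $O(\sqrt nL)$ bound, where $L$ is the data length. He stressed that centering is only a means to an end. For primal-dual methods, the adaptive choice of $\mu$ became a subject of its own (Mehrotra [11], Nocedal, Wächter and Waltz [15]).

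Behind this work lies the hope for a rule that is nearly as fast, on each problem, as the best choice of parameters for that problem. The known lower bounds do not exclude such a rule. They exhibit problems on which certain methods are slow (Todd and Ye [17], Deza, Nematollahi and Terlaky [5], Mut and Terlaky [12]). There are also positive results in other settings. Nesterov and Todd [14] showed that the primal-dual central path is nearly a shortest path in the barrier metric. Allamigeon et al. [1] gave a method that is within a polynomial factor of every method following the central path in a wide neighborhood.

We show here that, for the primal large-step method with steps of at most exponential length, such a rule does not exist unless P = NP. When $\varepsilon$ is inverse polynomial, the best polynomial-time guarantee relative to the optimal choice of parameters is $n^{1/2+o(1)}$, and Tone's rule already provides it. The lower bound allows the rule to choose its step lengths freely within the cap, to leave every neighborhood of the central trajectory, and to solve the linear program beforehand. It does not cover primal-dual directions.

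The closest results that we know concern the simplex method. De Loera, Kafer and Sanità [4] proved that a shortest monotone pivot sequence is NP-hard to find, and Cardinal and Steiner [3] excluded every constant approximation factor. We know of no earlier result of this kind for interior point methods.

Three ingredients of the proof have precedents. Chains that reveal one coordinate per iteration come from oracle complexity (Nemirovski and Yudin [13]; for second-order methods, Arjevani, Shamir and Shiff [2]). Repeated constraints were used to shape the barrier in [5] and [12]. Megiddo and Shub [10] studied how interior directions follow the faces of a polytope near its boundary. We add a way of storing a truth assignment in the distances to those faces, so that the Newton system bypasses the chain when the assignment satisfies a given formula.

## 2. Problem and Barrier Steps

Consider the problem with rational data

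$$\langle P\rangle\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad x\in\mathbb R^n. \tag{2.1}$$

We write $e$ for the vector of ones, $X$ for the diagonal matrix of $x$, and $z^{op}$ for the optimal value. We assume that

(1) $Ae=b$ and $e$ belongs to the row space of $A$, so that the feasible region is bounded and $e$ is its analytic center;

(2) $c^Tx$ is not constant on the feasible region.

All runs start at $x^0=e$. Their progress is measured by

$$\operatorname{gap}(x)=\frac{c^Tx-z^{op}}{c^Te-z^{op}}. \tag{2.2}$$

For an interior feasible $x$, let $\Pi_x$ be the orthogonal projection onto the null space of $AX$. The logarithmic barrier function and its scaled Newton ascent direction are

$$f(x,\mu)=\frac{c^Tx}{\mu}-\sum_{j=1}^n\ln x_j,\qquad p=\Pi_x\Big(\frac{Xc}{\mu}-e\Big). \tag{2.3}$$

A *line-search step* with parameter $\mu>0$ moves to $x-\beta Xp$, where

$$\beta=\operatorname{argmin}\Big\{f(x-\beta Xp,\mu):\ 0\le\beta\le\frac{2^n}{1+\|p\|_\infty}\Big\}. \tag{2.4}$$

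This is the primal step of [18], capped at $2^n$ times the damped step $(1+\|p\|_\infty)^{-1}$ used in its analysis. Our benchmark is

$$k^*(\varepsilon)=\text{the least number of line-search steps that give }\operatorname{gap}(x)\le\varepsilon, \tag{2.5}$$

the minimum being taken over all sequences of parameters.

The algorithms compared with this benchmark are given more freedom. An *admissible step* moves to $x+Xd>0$, where

$$d=\Pi_x(\beta e-\gamma Xc),\qquad |\beta|\le2^n,\qquad \|d\|_\infty\le2^n, \tag{2.6}$$

and $\beta,\gamma$ are otherwise arbitrary real numbers. The last condition only forbids multiplying a variable by more than $2^n+1$ at once. A step may end arbitrarily close to the boundary. Every line-search step is admissible, with $\gamma=\beta/\mu$.

An *admissible run* is a sequence of interior feasible points $x^0=e,x^1,\dots$ in which $x^{k+1}$ is within $2^{-4n^3}$, in the maximum norm, of the result of an admissible step from $x^k$. The tolerance permits rounding.

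Algorithm A of [18] keeps a dual feasible slack $s$ and sets $\mu=x^Ts/(n+\sqrt n)$. If $\|p\|\ge0.4$ it takes a primal step. Otherwise it updates $s$ and leaves $x$ unchanged. The following is essentially Theorem 1 of [18].

**[Lemma 1]**

For $0<\varepsilon\le1/2$, Algorithm A with the line search (2.4) and a suitable initial $s$ attains $\operatorname{gap}(x)\le\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ steps.

Proof. See Appendix 1.

## 3. Construction and Complexity

We reduce from satisfiability of formulas in which each clause has at most three literals and each variable occurs at most three times. This problem is NP-complete (Tovey [19]).

Let the formula have $N$ variables. We number the $i$-th variable $2i-1$ and its negation $2i$, so a clause $C$ is a nonempty subset of $\{1,\dots,2N\}$. Put $K=2N+1$.

**[Construction B]**

Choose integers $H\ge2$ and $T\ge5K$, and put $q=1-1/H$. Define the following affine functions of $u\in\mathbb R^T$:

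$$
\begin{aligned}
\sigma_t&=1-u_t+qu_{t+1}, & \tau_t&=1+u_t+qu_{t+1} &&(1\le t<T),\\
\sigma_T&=1-u_T/H, & \tau_T&=1+u_T/H,\\
\omega_t&=1-u_t/(2H) &&&&(2\le t\le T).
\end{aligned} \tag{3.1}
$$

Let $a_1,\dots,a_n$ be a list consisting of $8$ copies of each $\sigma_t$, $8$ copies of each $\tau_t$, and $32(H-1)$ copies of each $\omega_t$. Thus

$$n=16T+32(H-1)(T-1),\qquad 16\max\{H,T\}\le n\le32HT. \tag{3.2}$$

A dot will denote the linear part of an affine function. Direct expansion gives

$$\sum_j\dot a_j(u)=0,\qquad \sum_j\dot a_j(u)\dot a_j(y)=\sum_{t=1}^Th_tu_ty_t, \tag{3.3}$$

with constants $4\le h_t\le34$. The cross terms of $\sigma_t$ and $\tau_t$ cancel in the second identity. Put

$$\zeta=2^{-n^3},\qquad g(u)=\sum_{t>K}h_t(u_t-u_K). \tag{3.4}$$

Introduce a new coordinate $\xi_C$ for every clause, and modify the list as follows.

(a) For every clause $C$ and every $t\in C$, replace two copies of $\sigma_t$ by $\sigma_t+\xi_C$ and $\sigma_t-\xi_C$.

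(b) For $i=1,\dots,N$, replace one copy of $\sigma_{2i}$ by $\sigma_{2i}+\varphi_i$ and one copy of $\tau_{2i}$ by $\tau_{2i}-\varphi_i$, where
$$\varphi_i=\zeta(\sigma_{2i-1}-\sigma_{2i})+\zeta^3(\sigma_{2i}-1).$$

Every function in (3.1) keeps at least one unmodified copy. Call the modified functions $x_1,\dots,x_n$; they are functions of $z=(u,\xi)$. The problem is

$$\max\Big\{u_1:\ x_j(z)\ge0\ \ (1\le j\le n),\quad \sum_C\xi_C=\zeta^4g(u)\Big\}. \tag{3.5}$$

end.

The map $z\mapsto x(z)$ is injective, and $-u_1=(\sigma_1-\tau_1)/2$. Gaussian elimination therefore turns (3.5) into the form (2.1), with variables $x_j$, in time polynomial in $n$.

We have $x(0)=e$. The modifications come in opposite pairs, so (3.3) gives $\sum_jx_j(z)=n$ identically. Thus assumption (1) holds. Assumption (2) follows from Lemma 2(iv) below.

We regard steps as displacements of $z$. They lie in the space

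$$\mathcal T=\Big\{y:\ \sum_Cy_C=\zeta^4g(y)\Big\},$$

where $y_t$ and $y_C$ denote the components belonging to $u_t$ and $\xi_C$.

The construction works as follows. By (3.3), a Newton step normally advances only one position along $u_1,u_2,\dots,u_T$. The equation in (3.5) could carry motion from $u_K$ to all later coordinates at once, but any clause whose $\xi_C$ has room to move absorbs the effect. A tiny value of $\sigma_t$ removes this room from the clauses containing the literal $t$. Modification (b) prevents a literal and its negation from both being that tiny.

From now on, $O^*(a)$ denotes a quantity of absolute value at most $2^{\kappa n}a$, where $\kappa$ is an absolute constant. We assume that $n$ exceeds a sufficiently large absolute constant. In particular,

$$\text{a product of at most $n$ factors } 2^{\kappa n}\text{ is at most }\zeta^{-1/10}. \tag{3.6}$$

**[Lemma 2]**

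Every feasible point of (3.5) satisfies

(i) $|u_t|\le H$, $x_j\le n$ and $|\xi_C|\le n$;

(ii) $\max\{\sigma_{2i-1},\sigma_{2i}\}\ge\zeta^3/2$ for $1\le i\le N$;

(iii) $H-u_1\ge q^{T-1}(H-u_T)$.

Moreover,

(iv) the optimal value $u^{op}$ satisfies $(1-\zeta)H\le u^{op}\le H$.

Proof. We have $|u_T|\le H$ and $|u_t|\le1+qu_{t+1}$. Since $1+qH=H$, downward induction gives $|u_t|\le H$. The rest of (i) follows from $\sum_jx_j=n$ and $|\xi_C|\le\sigma_t$ for $t\in C$.

Part (ii) follows from

$$\sigma_{2i}+\varphi_i=(1-\zeta+\zeta^3)\sigma_{2i}+\zeta\sigma_{2i-1}-\zeta^3\ge0. \tag{3.7}$$

Part (iii) follows from $\sigma_t=(H-u_t)-q(H-u_{t+1})\ge0$ for $t<T$.

For (iv), take $u_t=(1-\zeta)H$ for all $t$ and $\xi=0$. Then $g(u)=0$, every $\sigma_t$ equals $\zeta$, and $-\zeta^3<\varphi_i<0$. This point is feasible. Q.E.D.

Let an admissible step lead from $z$ to $z+\Delta$, and put

$$F_j=\frac{\dot x_j(\Delta)}{x_j^2}-\frac{\beta}{x_j}. \tag{3.8}$$

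Equation (2.6) says that $\sum_jF_j\dot x_j(y)=\gamma y_1$ for all $y\in\mathcal T$. Hence there is a multiplier $\lambda$ such that, for every $y$,

$$\sum_jF_j\dot x_j(y)=\gamma y_1+\lambda\Big(\sum_Cy_C-\zeta^4g(y)\Big). \tag{3.9}$$

The next lemma controls $\xi$ and $\lambda$, whether or not the formula is satisfiable.

**[Lemma 3]**

Define

$$D_C=\sum_{t\in C}\big((\sigma_t+\xi_C)^{-2}+(\sigma_t-\xi_C)^{-2}\big),\qquad B=\|\xi\|_1+\zeta^4|g(\Delta)|.$$

Then

$$\sum_C|\xi_C+\Delta_C|=O^*(B),\qquad \lambda=O^*\big(B\min_CD_C\big). \tag{3.10}$$

Proof. See Appendix 2.

The two cases of the reduction are as follows.

**[Lemma 4]**

If the formula is unsatisfiable, then every admissible run has $\operatorname{gap}(x^k)>q^T$ for all $k<T-K$.

Proof. See Appendix 3.

**[Lemma 5]**

Suppose that the formula has a satisfying assignment. For $1\le k\le K$ put

$$\mu_k=\begin{cases}\zeta^5&\text{if $k\le2N$ and the literal $k$ is true},\\ \zeta&\text{otherwise}.\end{cases} \tag{3.11}$$

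Then the $K$ line-search steps with these parameters end at a point with $\operatorname{gap}(x)\le2^{-n}$. In each of them, $\beta$ is the minimizer of $f$ over the whole ray.

Proof. See Appendix 4.

These lemmas give the main result.

**[Theorem 1]**

Fix $\delta>0$. For problems $\langle P\rangle$ satisfying assumptions (1) and (2), it is NP-hard to distinguish the case

(Y) $k^*(2^{-n})\le n^\delta$

from the case

(N1) every admissible run needs at least $\sqrt n/10$ steps to attain $\operatorname{gap}(x)\le1/2$.

It is also NP-hard to distinguish (Y) from the case

(N2) every admissible run needs at least $n/60$ steps to attain $\operatorname{gap}(x)\le2^{-n}$.

Proof.

Take $T=\max\{5K,\lceil K^{1/\delta}\rceil,T_0\}$, where the constant $T_0$ makes $n$ large enough. With $H=2T$ or $H=2$, Construction B takes polynomial time, and $K\le n^\delta$. If the formula is satisfiable, Lemma 5 gives (Y). Suppose that it is unsatisfiable, and note that $T-K\ge4T/5$.

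The case $H=2T$:

Here $q^T\ge1-T/H=1/2$ and $n\le64T^2$. By Lemma 4, halving the gap takes at least $4T/5\ge\sqrt n/10$ steps.

The case $H=2$:

Here $q^T=2^{-T}\ge2^{-n}$ and $n\le48T$. By Lemma 4, attaining $2^{-n}$ takes at least $4T/5\ge n/60$ steps. Q.E.D.

We say that an algorithm has *ratio* $R(n)$ at accuracy $\varepsilon=\varepsilon(n)$ if, on every problem satisfying (1) and (2) with $n$ sufficiently large, it produces an admissible run that attains $\operatorname{gap}(x)\le\varepsilon$ in at most $R(n)k^*(\varepsilon)$ steps.

**[Theorem 2]**

Let $2^{-n}\le\varepsilon\le1/2$ and fix $\delta>0$.

(i) Algorithm A with the line search (2.4) has ratio $O(\sqrt n\log(n/\varepsilon))$.

(ii) Unless P = NP, no polynomial-time algorithm has ratio $n^{1/2-\delta}$. If $\varepsilon=2^{-n}$, none has ratio $n^{1-\delta}$.

(iii) Under the exponential time hypothesis, no polynomial-time algorithm has ratio $\sqrt n/(\log_2n)^{1+\delta}$.

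Thus, for $\varepsilon\ge n^{-O(1)}$, the ratio of Algorithm A is optimal up to a factor $n^{o(1)}$ if P $\ne$ NP, and up to a factor $(\log n)^{2+o(1)}$ under the exponential time hypothesis.

Proof.

Part (i) follows from Lemma 1, since $k^*(\varepsilon)\ge1$.

For (ii), apply Theorem 1 with $\delta/2$. In case (Y), an algorithm of ratio $n^{1/2-\delta}$ uses at most $n^{1/2-\delta/2}<\sqrt n/10$ steps for large $n$. In case (N1) it cannot use so few. Counting its steps therefore decides satisfiability. The second assertion follows in the same way from (N2).

For (iii), the hypothesis implies that 3-SAT cannot be decided in time subexponential in the number of clauses (Impagliazzo, Paturi and Zane [8]). Tovey's transformation has linear size, so our formulas cannot be decided in time $2^{o(N)}$. For large $N$ take

$$T=2^{\lceil K^{1/(1+\delta/2)}\rceil},\qquad H=2T.$$

Then $n=2^{o(N)}$ and $K\le(\log_2n)^{1+\delta/2}$. On a satisfiable formula, an algorithm of the stated ratio uses at most $\sqrt n/(\log_2n)^{\delta/2}<\sqrt n/10$ steps. By Lemma 4, counting its steps would decide the formula in time $2^{o(N)}$. Q.E.D.

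## 4. Concluding Remarks

We comment on the scope of the theorems.

### 4.1 On the cap and the size of the data

The cap $2^n$ may be replaced by $2^{n^a}$ for any fixed integer $a\ge1$. One takes $\zeta=2^{-n^{a+2}}$, uses the rounding tolerance $\zeta^4$, and lets $O^*$ hide factors $2^{O(n^a)}$. The proofs are otherwise unchanged.

Our proof does need some cap. In the unsatisfiable case the distant coordinates move by tiny amounts, which an unbounded step might amplify. We make no claim about uncapped steps.

The coefficients in (3.5) have $O(n^3)$ bits, and the short run comes exponentially close to the boundary. We have therefore not proved NP-hardness in the strong sense.

### 4.2 On centering and the optimal value

Section 4.2 of [18] discusses starting from the exact optimal value, and argues that proximity to the center is not an aim in itself. Lemma 5 supports the second point: its run never recenters, and uses only two values of $\mu$.

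Theorem 2 shows that such shortcuts cannot be found efficiently in general. Knowing the optimal value, or even an optimal solution, does not help, because a polynomial-time rule can compute both before its first step.

### 4.3 On the choice of $\rho$ and of the step size

In [18] the parameter has the form $\mu=(c^Tx-\underline z)/\rho$, where $\underline z$ is a lower bound on $z^{op}$. Theorem 2 applies to every polynomial-time adaptation of $\rho$ and $\underline z$. It also applies when another function is used in the line search, provided that the steps are admissible.

The hardness persists for the choice of step lengths in the pure affine scaling method, which has $\beta=0$ in (2.6). In Appendix 4, replace $\tilde w$ by $v$ and choose $s$ so that $\pi=\mu_k$. The same estimates then give a run of $K$ admissible affine scaling steps with $\operatorname{gap}(x)\le2^{-n}$.

### 4.4 On the remaining cases

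At accuracy $2^{-n}$, the best ratio lies between $n^{1-\delta}$ and $O(n^{3/2})$ unless P = NP, and we have not determined it. The corresponding question for primal-dual directions also remains open.

## Appendix

### Appendix 1. (Proof of Lemma 1)

Put

$$f_{PD}(x,s)=(n+\sqrt n)\ln(x^Ts)-\sum_j\ln(x_js_j).$$

The proof of Theorem 1 in [18] shows that each iteration of Algorithm A reduces $f_{PD}$ by at least $0.04$. It uses the line search only through the fact that $f$ decreases at least as much as at $\beta=(1+\|p\|_\infty)^{-1}$. The cap in (2.4) preserves this fact.

Let $\bar c=\Pi_ec$, which is nonzero by (2). By (1), $e^T\bar c=0$, and $s^0=\bar c+2\|\bar c\|e$ is a positive dual feasible slack. The point $e-\bar c/\|\bar c\|$ is feasible, so

$$e^Ts^0=2n\|\bar c\|\le2n(c^Te-z^{op}).$$

Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$,

$$f_{PD}(e,s^0)\le\sqrt n\ln(e^Ts^0)+n\ln n+\tfrac14 .$$

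The inequality of the arithmetic and geometric means gives $f_{PD}(x,s)\ge\sqrt n\ln(x^Ts)+n\ln n$. After $k$ iterations we therefore have

$$\operatorname{gap}(x)\le\frac{x^Ts}{c^Te-z^{op}}\le2n\exp\Big(\frac{1/4-0.04k}{\sqrt n}\Big).$$

Q.E.D.

### Appendix 2. (Proof of Lemma 3)

Fix a clause $C$ and $t\in C$. Write $\sigma=\sigma_t$ and $x^\pm=\sigma\pm\xi_C$, and let $F^\pm$ be the corresponding quantities (3.8). Put

$$D=(x^+)^{-2}+(x^-)^{-2}=\frac{2(\sigma^2+\xi_C^2)}{(x^+x^-)^2}.$$

Then

$$F^+-F^-=D\Delta_C-\frac{4\sigma\xi_C\,\dot\sigma(\Delta)}{(x^+x^-)^2}+\frac{2\beta\xi_C}{x^+x^-}.$$

The last two terms have absolute values at most $2D|\xi_C|\,|\dot\sigma(\Delta)|/\sigma$ and $D|\xi_C|\,|\beta|$, respectively. An unmodified copy of $\sigma$ is among the variables, so (2.6) gives $|\dot\sigma(\Delta)|/\sigma\le2^n$.

Now apply (3.9) to the unit vector of $\xi_C$. Summing over $t\in C$, we obtain

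$$\lambda=D_C(\Delta_C+\theta_C),\qquad|\theta_C|\le3\cdot2^n|\xi_C|. \tag{A1}$$

All the numbers $\Delta_C+\theta_C$ have the sign of $\lambda$. Since $\Delta\in\mathcal T$,

$$\sum_C|\Delta_C+\theta_C|=\Big|\zeta^4g(\Delta)+\sum_C\theta_C\Big|=O^*(B).$$

Together with (A1), this proves both assertions. Q.E.D.

### Appendix 3. (Proof of Lemma 4)

Write $z^k=(u^k,\xi^k)$ for the iterates. Each coordinate of $z$ is a difference of two variables $x_j$, multiplied by $1/2$ or $H/2$. Rounding therefore changes $z$ by $O^*(\zeta^4)$.

By Lemma 2(i), every step has $g(\Delta)=O^*(1)$. Lemma 3 gives

$$\zeta^4+\|\xi^{k+1}\|_1=O^*(\zeta^4+\|\xi^k\|_1).$$

Since $\xi^0=0$, (3.6) yields

$$\zeta^4+\|\xi^k\|_1\le\zeta^{3.9}\qquad(k\le T). \tag{A2}$$

Consider the step from $z^k$. By Lemma 2(ii), each Boolean variable has a literal $t$ with $\sigma_t\ge\zeta^3/2$. Declare one such literal false for each variable. The formula is unsatisfiable, so some clause $C$ consists of false literals only.

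For this clause, (A2) gives $\sigma_t\pm\xi_C\ge\zeta^3/4$ for all $t\in C$. Hence $D_C\le96\zeta^{-6}$, and Lemma 3 gives

$$\zeta^4|\lambda|=O^*(\zeta^{4+3.9-6})\le\zeta. \tag{A3}$$

For $0\le k<T-K$ define

$$\varepsilon_k=\zeta+\max\{|u_t^k|:\ t>K+k\}.$$

We show that $\varepsilon_{k+1}=O^*(\varepsilon_k)$ as long as $\varepsilon_k\le\zeta^{0.9}$.

Let $t>K+k+1$, and let $y$ be the unit vector of $u_t$. The variables with $\dot x_j(y)\ne0$ are the copies of $\sigma_{t-1},\tau_{t-1},\sigma_t,\tau_t$ and $\omega_t$. They are unmodified, and they depend only on coordinates with index greater than $K+k$. For these variables,

$$x_j=1+O^*(\varepsilon_k),\qquad F_j=\dot a_j(\Delta)-\beta+O^*(\varepsilon_k).$$

Here we used $|\beta|\le2^n$ and $|\dot x_j(\Delta)|\le n$. By (3.3), equation (3.9) becomes

$$h_t\Delta_t+O^*(\varepsilon_k)=-\lambda\zeta^4h_t .$$

So $\Delta_t=O^*(\varepsilon_k)$ by (A3). Including the rounding error, we obtain $\varepsilon_{k+1}=O^*(\varepsilon_k)$.

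Since $\varepsilon_0=\zeta$, induction and (3.6) give $\varepsilon_k\le\zeta^{0.9}$ for all $k<T-K$. In particular $|u_T^k|\le1/2$. By Lemma 2(iii) and (iv),

$$u^{op}-u_1^k\ge q^{T-1}\big(H-\tfrac12\big)-\zeta H=Hq^T+\tfrac12q^{T-1}-\zeta H>q^Tu^{op}.$$

The last inequality uses $q^{T-1}\ge2^{-n}$. Finally, $\operatorname{gap}(x^k)=(u^{op}-u_1^k)/u^{op}$. Q.E.D.

### Appendix 4. (Proof of Lemma 5)

We compare the run with the following reference points. For $0\le k<K$, let

$$\bar u^k_t=H(1-q^{k+1-t})\quad(t\le k),\qquad \bar u^k_t=0\quad(t>k),$$

and let $\bar u^K=(H,\dots,H)$.

For $k<K$, we have $\sigma_t(\bar u^k)=0$ if $t\le k$ and $\sigma_t(\bar u^k)=1$ if $t>k$. All $\sigma_t$ vanish at $\bar u^K$. At every reference point,

$$g=0,\qquad 1\le\tau_t\le2H,\qquad \tfrac12\le\omega_t\le1.$$

Let $E_k\ge1$ be the least number such that the $k$-th iterate satisfies

$$
\begin{aligned}
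&\|u^k-\bar u^k\|_\infty\le\zeta E_k,\qquad \|\xi^k\|_1\le\zeta^5E_k,\\
&\sigma_t\le\zeta^5E_k\ \text{ for true literals } t\le k,\\
&\sigma_t\ge\zeta/E_k\ \text{ for false literals } t\le k.
\end{aligned} \tag{A4}
$$

Then $E_0=1$. We prove that $E_k=O^*(E_{k-1})$ whenever $E_{k-1}\le\zeta^{-1/10}$. By (3.6) this gives

$$H-u_1^K\le\zeta^{0.9}\le2^{-n}u^{op},$$

which is the assertion on the gap.

Fix $1\le k\le K$. Write $E=E_{k-1}$, $\eta=\zeta E\le\zeta^{0.9}$ and $\mu=\mu_k$. Unless stated otherwise, functions are evaluated at $z^{k-1}$. Define

$$\langle y,y'\rangle=\sum_j\frac{\dot x_j(y)\dot x_j(y')}{x_j^2},$$

and let $\|\cdot\|$ be the associated norm. If $y\in\mathcal T$ and $\|y\|\le1$, then $z^{k-1}+y$ is feasible. By Lemma 2(i), the components of any $y\in\mathcal T$ are therefore $O^*(\|y\|)$.

Let $w=\bar u^k-\bar u^{k-1}$, with zero $\xi$-components. Then $w\in\mathcal T$ and $2^{-n}\le w_1\le H$. For $t>k$ we have $w_t=0$ if $k<K$, and $w_t=H$ if $k=K$.

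Call a variable *blocked* if it comes from a copy of $\sigma_t$ with $t<k$. Blocked variables have $\dot x_j(w)=0$. For the other variables,

$$x_j=a_j(\bar u^{k-1})+O^*(\eta),\qquad a_j(\bar u^{k-1})\ge\tfrac12. \tag{A5}$$

In particular, $\|w\|=O^*(1)$.

**Step 1: $w$ is almost the affine scaling direction.** We claim that

$$\langle w,y\rangle=O^*(\eta)\qquad\text{for all } y\in\mathcal T\text{ with } y_1=0,\ \|y\|\le1. \tag{A6}$$

For $t<k$, the unmodified copy of $\sigma_t$ gives

$$|-y_t+qy_{t+1}|\le\sigma_t=O^*(\eta).$$

Since $y_1=0$ and $q\ge1/2$, it follows that $y_t=O^*(\eta)$ for $t\le k$.

Only unblocked variables contribute to $\langle w,y\rangle$, and we replace their denominators by means of (A5). The terms $\pm y_C$ from modification (a) then cancel in pairs. Modification (b) contributes $O^*(\zeta)$. The components $y_1,\dots,y_k$ contribute $O^*(\eta)$.

Every $a_j$ that depends on a coordinate $u_t$ with $t>k$ equals $1$ at $\bar u^{k-1}$. Hence (3.3) gives

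$$\langle w,y\rangle=\sum_{t>k}h_tw_ty_t+O^*(\eta).$$

If $k<K$, the sum is zero.

If $k=K$, the sum is $Hg(y)+O^*(\eta)$. Every clause $C$ contains a true literal $t$. The two inequalities $|\dot\sigma_t(y)\pm y_C|\le\sigma_t\pm\xi_C$ imply $|y_C|\le\sigma_t\le\zeta^5E$. Therefore

$$g(y)=\zeta^{-4}\sum_Cy_C=O^*(\eta).$$

This proves (A6).

Let $v$ minimize $\|v\|$ over $\mathcal T$ subject to $v_1=w_1$. Then

$$\langle v,y\rangle=\frac{\|v\|^2}{w_1}\,y_1\qquad(y\in\mathcal T).$$

Thus $\|w-v\|^2=\langle w,w-v\rangle$, and (A6) gives $\|w-v\|=O^*(\eta)$.

The Newton descent direction $\Delta^{\mathrm N}\in\mathcal T$ of $f(\cdot,\mu)$ is characterized by

$$\langle\Delta^{\mathrm N},y\rangle=\frac{y_1}{\mu}+\sum_j\frac{\dot x_j(y)}{x_j}\qquad(y\in\mathcal T).$$

The last sum is at most $\sqrt n\,\|y\|$ in absolute value. Put $\alpha=\mu\|v\|^2/w_1=O^*(\mu)$ and $\tilde w=\alpha\Delta^{\mathrm N}$. Then $\|\tilde w-v\|\le\alpha\sqrt n$, and $\mu\le\eta$. Consequently

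$$\|\tilde w-w\|=O^*(\eta),\qquad 2^{-n-1}\le\tilde w_1\le2H. \tag{A7}$$

**Step 2: the line search.** Put $r_j=\dot x_j(\tilde w)/x_j$. By (A7), $r_j=O^*(\eta)$ for blocked variables. For the others, (A5) and (A7) give

$$r_j=\frac{a_j(\bar u^k)}{a_j(\bar u^{k-1})}-1+O^*(\eta).$$

The quotient is zero for the copies of $\sigma_k$ if $k<K$, and for the copies of all $\sigma_t$ with $t\ge K$ if $k=K$. For the remaining unblocked variables it lies in $[1/2,2H]$. So $\min_jr_j=-1+O^*(\eta)$, this minimum is attained at one of the copies just named, and $|r_j|\le2H$ for all $j$.

Let $s>0$ minimize $f(\cdot,\mu)$ on the ray $z^{k-1}+s\tilde w$, and put $\pi=\min_j(1+sr_j)$. Stationarity gives

$$\frac{\tilde w_1}{\mu}=\sum_j\frac{-r_j}{1+sr_j}.$$

Each positive term on the right is at most $2/\pi$, and one of them is at least $1/(2\pi)$. Each negative term is at least $-2H$. Hence

$$\frac1{2\pi}-2Hn\le\frac{\tilde w_1}{\mu}\le\frac{2n}{\pi}.$$

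With (A7), this yields

$$\pi=O^*(\mu),\qquad 1/\pi=O^*(1/\mu),\qquad s=\frac{1-\pi}{|\min_jr_j|}=1+O^*(\eta). \tag{A8}$$

In the notation of (2.4), $\beta=s\alpha<1$ and $\beta\|p\|_\infty=s\max_j|r_j|\le3H\le n$. The cap is therefore inactive, and $z^k=z^{k-1}+s\tilde w$.

**Step 3: the new iterate.** By (A7) and (A8), $u^k=\bar u^k+O^*(\eta)$.

Since $g(w)=0$, we have $g(s\tilde w)=O^*(\eta)$. Lemma 3 then gives $\|\xi^k\|_1=O^*(\zeta^5E)$.

Each blocked variable changes by a factor $1+O^*(\eta)$. The conditions in (A4) for literals $t<k$ thus persist with $2E$ in place of $E$. It remains to treat the literal $k$ when $k<K$.

The case of a false literal:

Here $\mu=\zeta$. The old value of $\sigma_k$ is at least $1/2$, so its new value is at least $\pi/2$. By (A8), $\zeta/\sigma_k(u^k)=O^*(1)$.

The case of a true literal:

Here $\mu=\zeta^5$. The variable attaining $\pi$ comes from a copy of $\sigma_k$, and its new value is $O^*(\zeta^5)$.

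Suppose that it is $\sigma_{2i}+\varphi_i$ with $k=2i$. The literal $2i-1$ is then false. By (3.7), the new value is at least $\zeta^2/(2E)-\zeta^3\ge\zeta^3$, a contradiction.

So this variable is $\sigma_k$ or $\sigma_k\pm\xi_C$. It follows that

$$\sigma_k(u^k)\le O^*(\zeta^5)+\|\xi^k\|_1=O^*(\zeta^5E).$$

All the conditions in (A4) now hold with $E_k=O^*(E)$. Q.E.D.
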